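# Distributed Regularized Primal-Dual Method with the Sharp Centralized Rate for Objective Error and Constraint Violation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the minimization of an average of nonsmooth convex functions over a network, subject to global inequality constraints. We give a regularized primal-dual method in which each node makes one oracle query and one exchange with its neighbors per round. After $T\ge 2\chi+\tau$ rounds, the objective error and the violation of each constraint are both at most $LR/\sqrt{T-\chi-\tau}$ at every node. Here $L$ bounds the subgradients, $R$ is the radius of the domain, $\chi$ is the inverse spectral gap, and $\tau=\mathcal O(\chi^{3/4}\log^{3/2}n\,\log T)$. We need no Slater vector, no Lagrange multiplier, and no projection onto the feasible set. The leading constant 1 is optimal for either error, even for centralized methods. Hence the trade-off between the two errors in the bounds of Badiei and Li can be avoided altogether, and the network costs only an additive number of rounds. We also prove that on path graphs every algorithm must pay $\Omega(\chi)$ such rounds.**

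## I. Introduction

Suppose that each of the $n$ nodes of a network holds a convex function $f_i:\mathbb R^d\to\mathbb R$. Communicating only with their neighbors, the nodes must solve

$$\min_{x\in\mathcal X}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1a}$$

$$\text{subject to: } g_k(x)\le0,\quad k=1,\dots,m.\tag{1b}$$

The convex set $\mathcal X$ has an inexpensive projection. The convex functions $g_k$ are common to all nodes, but are accessed only through values and subgradients.

Badiei and Li [1] solve this problem with a regularized Lagrangian, a device also used in [3]. For a doubly stochastic weight matrix $W$ and a parameter $r\in[0,1)$, their Theorems 4 and 5 give, after $T$ rounds,

$$f(\tilde x)-f(x^*)=\mathcal O\!\left(\frac{\sqrt m\,\log(T\sqrt n)}{(1-\sigma_2(W))\,T^{(1-r)/2}}\right),\qquad \sum_{k}[g_k(\tilde x)]_+^2=\mathcal O\!\left(\frac{n\sqrt{nm}}{T^{r/4}}\right).\tag{2}$$

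When a constraint is binding, one exponent can be improved only at the expense of the other. The longer version [2] has a similar trade-off. The earlier primal-dual methods [4], [5] rely on a Slater vector.

More is known when (1b) is absent. The bounds of [6], [7] have order $T^{-1/2}$, up to logarithms, with a network-dependent factor. Olshevsky [8] removes that factor asymptotically, at a slower rate in $T$. Building on [9], Scaman et al. [10] reach accuracy $\varepsilon$ in time $\lceil4LR/\varepsilon\rceil^2+\sqrt\chi\lceil4LR/\varepsilon\rceil$, followed by a final averaging, and prove that this order is optimal. Time-varying networks are treated in [11]. To enforce (1b), these methods would need a projection onto the feasible set or a penalty that depends on the multipliers. On a single machine, Polyak's switching method [12] attains order $T^{-1/2}$ for both errors without multipliers. The exact minimax error of unconstrained minimization on a single machine is $LR/\sqrt{T+1}$ [13].

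We show that this exact centralized rate survives both the constraints and the network, up to a shift in $T$. Our contributions are i) a method whose two errors are simultaneously at most $LR/\sqrt{T-\chi-\tau}$, without any constraint qualification, ii) the resulting round complexity $(LR/\varepsilon)^2+\chi+\widetilde{\mathcal O}(\chi^{3/4})$ for $\varepsilon\le LR/\sqrt\chi$, whose network term depends only logarithmically on $\varepsilon$, and iii) a lower bound showing that a shift of order $\chi$ is necessary. To our knowledge, no earlier distributed method for (1a)-(1b) attains the sharp constant for both errors.

Several ingredients come from earlier work. Our dual update is a shortened Polyak feasibility step [14], and such steps were used over networks in [15]. The consensus step corrects with a running sum, as in EXTRA [16] and NIDS [17]. The weight on the objective follows the Prod update [18], used in the one-sided manner of [19], with interleaved copies to absorb delay [20]. The lower bound uses the hard functions of [21], [22], which were added together in [10], and the random rotation argument of [23]. The new elements of the upper bound are an accounting in which the dual variables pay exactly for reducing the weight, and a rollback rule that pays for the rounds it discards. In the lower bound, we force the two hard functions to be solved one after the other.

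*Notation:* We write $[a]_+=\max\{a,0\}$ and denote the Euclidean projection by $\Pi_{\mathcal X}$. A bold letter $\mathbf x=(x_1,\dots,x_n)$ collects one vector or scalar per node, and $\bar x=\frac1n\sum_i x_i$. For such collections, $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$ and $\|\mathbf x\|^2=\langle\mathbf x,\mathbf x\rangle$. A point $u\in\mathbb R^d$ is identified with $(u,\dots,u)$. An $n\times n$ matrix acts by $(A\mathbf x)_i=\sum_jA_{ij}x_j$, and $\|\mathbf x\|_A^2=\langle\mathbf x,A\mathbf x\rangle$. The symbol $\widetilde{\mathcal O}$ hides logarithmic factors.

## II. Problem Statement

The network is a fixed, connected, undirected graph with $n\ge2$ nodes and diameter $D$. The set $\mathcal X$ is closed and convex, contains $0$, and lies in the ball of radius $R$ about $0$. Thus $R$ can be taken no larger than the diameter of $\mathcal X$, which is the quantity used in [1]. We assume that (1a)-(1b) is feasible and let $x^*$ be a solution.

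In one *round*, each node exchanges messages with its neighbors and then makes one query at a point of $\mathcal X$. A query by node $i$ returns values and subgradients of $f_i$ and of the $g_k$. These subgradients have norms at most $L_{f_i}$ and $L_{g_k}$, which are positive constants. We put

$$L=\Big(\frac1n\sum_{i=1}^n L_{f_i}^2\Big)^{1/2}.$$

The nodes mix through a symmetric matrix $A$ with the following properties.

- (*Locality*) $A_{ij}=0$ whenever $i\ne j$ are not adjacent.
- (*Spectrum*) $A\mathbb 1_n=0$, and the eigenvalues of $A$ on $\mathbb 1_n^\perp$ lie in $[1/\chi,1]$ for a known $\chi\ge1$.

**Remark 1.** Any doubly stochastic weight matrix $W$ on the graph with $\sigma_2(W)<1$ provides such a matrix. Take $A=\frac12I-\frac14(W+W^{T})$ and $\chi=2/(1-\sigma_2(W))$, since $|v^TWv|\le\sigma_2(W)\,v^Tv$ for $v\perp\mathbb 1_n$. If $W$ is symmetric and positive semidefinite, one can take $A=I-W$ and $\chi=1/(1-\sigma_2(W))$.

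We also fix a rooted breadth-first spanning tree. By summing toward the root and broadcasting back, the nodes can compute an exact network average in $M\equiv2D$ rounds.

It is convenient to scale the step size $\alpha>0$ to one. In *normalized units*, we replace $\mathcal X$ by $\mathcal X/\alpha$ and $f_i(x)$ by $f_i(\alpha x)/(\alpha L)$, and we set

$$G(x)=\max_k\frac{g_k(\alpha x)}{\alpha L_{g_k}},\qquad \rho=\frac R\alpha,$$

with $G\equiv0$ if $m=0$. The domain then lies in the ball of radius $\rho$. The subgradients of $G$ supplied by the oracle have norm at most one, and every collection $\mathbf s$ of oracle subgradients of the $f_i$ satisfies $\|\mathbf s\|\le1$. The definitions, the algorithm, and the propositions below use these units. The corollary and the theorems are stated in the original units.

The state of the network is a pair $(\mathbf z,\mathbf S)$ with $z_i,S_i\in\mathbb R^d$. It changes through two operations.

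**Definition 1.** A *basic step* with weight $w\in(0,1]$ first computes

$$x_i=\Pi_{\mathcal X}\big(z_i-w\,(A(\mathbf S+w\mathbf z))_i\big),\qquad S_i^+=S_i+wx_i.\tag{3a}$$

Node $i$ then queries $x_i$, obtains $s_i\in\partial f_i(x_i)$ and $a_i\in\partial G(x_i)$, and sets

$$\lambda_i=\big[G(x_i)-w\|s_i\|\big]_+,\qquad z_i^+=x_i-ws_i-\lambda_ia_i.\tag{3b}$$

A basic step takes one round. The dual variable $\lambda_i$ maximizes the regularized Lagrangian $wf_i(x_i)+\lambda G(x_i)-\psi(\lambda)$ over $\lambda\ge0$, where $\psi(\lambda)=\frac12\lambda^2+w\|s_i\|\lambda$.

**Definition 2.** Given a state $(\mathbf z,\mathbf S)$, let $c=\Pi_{\mathcal X}(\bar z)$ and $\gamma=[G(c)]_+$, and let $a\in\partial G(c)$ be the oracle subgradient. A *repair* replaces the state by

$$z_i'=c-\gamma a\quad\text{for all }i,\qquad \mathbf S'=\frac{\sqrt\chi}{\max\{\sqrt\chi,\|\mathbf S\|_A\}}\,\mathbf S.$$

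The *gain* of the repair is

$$P(\mathbf z,\mathbf S)=\|\mathbf z-c\|^2+\gamma^2+\big[\|\mathbf S\|_A-\sqrt\chi\big]_+^2.$$

A repair takes $M+2$ rounds: one to exchange the $S_i$, $M$ to average the pairs $(z_i,\langle S_i,(A\mathbf S)_i\rangle)$, and one to query $c$.

For a horizon $T\ge2$, define

$$h=\frac{\sqrt\chi+8D}{\sqrt D},\qquad \tau=35Mh\ln T=70\sqrt D\,(\sqrt\chi+8D)\ln T.\tag{4}$$

When $T>\tau$, define also

$$\theta=\max\Big\{1,\frac{2\chi}{T-\tau}\Big\},\qquad N=\theta(T-\tau)-\chi,\qquad \alpha=\frac R{\sqrt{N+1}}.\tag{5}$$

Note that $N\ge\chi\ge1$. In the main regime $T\ge2\chi+\tau$ we have $\theta=1$.

**Algorithm 1** Weighted Distributed Regularized Primal-Dual Method

1. Initialize $\mathbf z=\mathbf S=\mathbf v=\mathbf 0$, $\Omega=0$, and $w_1=w_2=T^{-4}$.
2. Run blocks $b=1,2,\dots$ consecutively. Block $b$ consists of $M$ basic steps with weight $w_b$. Keep its starting state until the block is accepted.
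3. While block $b+1$ runs, use the tree to compute the scalar
$$\ell_b=\frac1{M\sqrt\theta}\sum_{t\in\text{block }b}\bar\lambda^t.$$
4. At the end of block $b+1$, all nodes know $\ell_b$.
   - If $\ell_b\le h$, *accept* block $b$. Add $w_b\sum_{t\in\text{block }b}x_i^t$ to $v_i$, add $Mw_b$ to $\Omega$, and set
$$w_{b+2}=w_b\Big(1-\frac{w_b+\ell_b-1}{2h}\Big).\tag{6}$$
   - If $\ell_b>h$, discard blocks $b$ and $b+1$. Restore the starting state of block $b$ and repair it. Resume at block $b$ from the repaired state, with the same $w_b$ and $w_{b+1}$.
5. After round $T-M$, abandon all pending work and average $\mathbf v$ over the tree. Every node outputs $\tilde x=\bar v/\Omega$, multiplied by $\alpha$ to return to the original units.

Each message contains at most $d+1$ real numbers, and each node stores a constant number of vectors.

## III. Convergence Analysis

We state the results first and prove them in Section III-B.

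### A. Main Results

For $u\in\mathcal X$ and a collection $\mathbf y$, consider the potential

$$\Phi_{u,\mathbf y}(\mathbf z,\mathbf S)=\|\mathbf z-u\|^2+\|\mathbf S-\mathbf y\|_A^2.$$

Our first result describes how the two operations change it.

**Proposition 1.** *For all $u\in\mathcal X$ and all $\mathbf y$, a basic step satisfies*

$$\Phi_{u,\mathbf y}(\mathbf x,\mathbf S^+)\le\Phi_{u,\mathbf y}(\mathbf z,\mathbf S)-2w\langle A\mathbf y,\mathbf x\rangle,\tag{7a}$$

$$\Phi_{u,\mathbf y}(\mathbf z^+,\mathbf S^+)\le\Phi_{u,\mathbf y}(\mathbf x,\mathbf S^+)-2w\langle\mathbf s,\mathbf x-u\rangle+w^2-\|\boldsymbol\lambda\|^2+2[G(u)]_+\|\boldsymbol\lambda\|.\tag{7b}$$

*If $\|\mathbf y\|_A\le\sqrt\chi$, a repair decreases $\Phi_{x^*,\mathbf y}$ by at least its gain.*

Summing these inequalities gives a bound in which the network appears only as the additive term $\chi$.

**Proposition 2.** *Apply any finite sequence of basic steps and repairs to the state $(\mathbf 0,\mathbf 0)$. Let $w^t$ be the weight of the $t$-th basic step, and put $\Omega=\sum_tw^t$ and $\tilde x=\Omega^{-1}\sum_tw^t\bar x^t$. Then*

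$$2\Omega\big(f(\tilde x)-f(x^*)\big)+\sum_t\|\boldsymbol\lambda^t\|^2+\sum_{\rm repairs}P\ \le\ \rho^2+\chi+\sum_t(w^t)^2,\tag{8}$$

$$\Omega\,G(\tilde x)\le\sum_tw^t(w^t+\bar\lambda^t).\tag{9}$$

*If there is no basic step, the terms containing $\Omega$ are read as zero.*

If a Lagrange multiplier exists, as assumed in [1], basic steps alone already give order $T^{-1/2}$ for both errors.

**Corollary 3.** *Suppose that $\lambda^*\in\mathbb R^m_+$ satisfies $f(x)+\sum_k\lambda_k^*g_k(x)\ge f(x^*)$ on $\mathcal X$, and let $\Lambda=\sum_k\lambda_k^*L_{g_k}/L$. Run $T$ basic steps with $w=1$ and $\alpha=R/\sqrt{T+\chi}$. The average $\tilde x$ of all query points satisfies*

$$f(\tilde x)-f(x^*)\le\frac{LR\sqrt{T+\chi}}T,\qquad g_k(\tilde x)\le(1+\sqrt2+2\Lambda)\frac{L_{g_k}R}{\sqrt T}.$$

To remove $\Lambda$ and obtain the sharp constant for the violation, we vary the weight. By (9), we want $w+\bar\lambda\le1$ on weighted average. Since $w^2=2w-1+(1-w)^2$, a step with reduced weight costs $(1-w)^2$ in (8), while it earns $\|\boldsymbol\lambda\|^2$. The choice $w=1-\bar\lambda$ would meet both requirements. However, $\bar\lambda$ depends on $w$, may exceed one, and becomes known only after a delay. The update (6) meets both requirements up to small errors.

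**Proposition 4.** *Let $h\ge1$, $\ell_1,\dots,\ell_B\in[0,h]$, and $w_1=w_2=\omega\in(0,1]$. The weights defined by (6) lie in $(0,1]$ and satisfy*

$$\sum_{b=1}^Bw_b(w_b+\ell_b-1)\le4h\omega,\qquad \sum_{b=1}^B\big((1-w_b)^2-\ell_b^2\big)\le8h\ln\frac1\omega.\tag{10}$$

Blocks with $\ell_b>h$ are not covered by this proposition, which is why they are discarded. They can only start from a state whose repair has a large gain.

**Proposition 5.** *If a block started from $(\mathbf z,\mathbf S)$ has $\ell_b>h$, then $P(\mathbf z,\mathbf S)>4M\theta$.*

Combining these propositions yields our main theorem.

**Theorem 6.** *Let $T\ge2$ and $T>\tau$, with $\tau$ as in (4). After $T$ rounds of Algorithm 1, all nodes hold the same well-defined point $\tilde x\in\mathcal X$. If $T\ge2\chi+\tau$, then*

$$f(\tilde x)-f(x^*)\le\frac{LR}{\sqrt{T-\chi-\tau}},\qquad g_k(\tilde x)\le\frac{L_{g_k}R}{\sqrt{T-\chi-\tau}}\quad\text{for all }k.\tag{11}$$

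*If $\tau<T<2\chi+\tau$, then*

$$f(\tilde x)-f(x^*)\le\frac{2LR\sqrt\chi}{T-\tau},\qquad g_k(\tilde x)\le\frac{\sqrt2\,L_{g_k}R}{\sqrt{T-\tau}}\quad\text{for all }k.\tag{12}$$

**Remark 2.** The Chebyshev argument of [24] gives $D\le1+\frac12\sqrt\chi\ln(2n)$. Indeed, some polynomial $p$ of degree $k$ has $p(0)=1$ and $|p|\le2e^{-2k/\sqrt\chi}$ on $[1/\chi,1]$. Once this bound is below $1/n$, every entry of $p(A)$ is positive, which forces $D\le k$. Hence, on every graph,

$$\tau=\mathcal O\big(\chi^{3/4}\log^{3/2}n\,\log T\big).$$

For $\varepsilon\le LR/\sqrt\chi$, it follows that $(LR/\varepsilon)^2+\chi+\widetilde{\mathcal O}(\chi^{3/4})$ rounds give objective error at most $\varepsilon$ and $g_k(\tilde x)\le\varepsilon L_{g_k}/L$.

**Remark 3.** In the measure used in (2), the bound (11) reads

$$\sum_k[g_k(\tilde x)]_+^2\le\frac{R^2\sum_kL_{g_k}^2}{T-\chi-\tau}.$$

The squared violation thus decays like $T^{-1}$ rather than $T^{-r/4}$, and the factor $n^{3/2}$ disappears. At the same time, the objective bound has the exponent that (2) attains only at $r=0$, without the factors $\sqrt m$, $\log(T\sqrt n)$, and $(1-\sigma_2(W))^{-1}$. Both statements hold whether or not constraints are binding.

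**Remark 4.** Algorithm 1 differs from the algorithm of [1]. It uses two-way links, a spanning tree, and knowledge of $D$ and $\chi$. Like [1], it communicates throughout the run. It improves on [10] in the number of rounds, but not in the number of messages.

### B. Proofs

*Proof of Proposition 1.* Let $\mathbf p=wA(\mathbf S+w\mathbf z)$. Since $\bar p=0$, the projection inequality for (3a) gives

$$\langle\mathbf z-\mathbf x,u-\mathbf x\rangle\le\langle\mathbf p,u-\mathbf x\rangle=-\langle\mathbf p,\mathbf x\rangle.$$

Therefore

$$\|\mathbf x-u\|^2\le\|\mathbf z-u\|^2-\|\mathbf x-\mathbf z\|^2-2w\langle A\mathbf S,\mathbf x\rangle-2w^2\langle A\mathbf z,\mathbf x\rangle.$$

We also have

$$\|\mathbf S^+-\mathbf y\|_A^2=\|\mathbf S-\mathbf y\|_A^2+2w\langle A(\mathbf S-\mathbf y),\mathbf x\rangle+w^2\|\mathbf x\|_A^2.$$

Adding these two relations gives (7a) with the extra term

$$-\|\mathbf x-\mathbf z\|^2+w^2\|\mathbf x-\mathbf z\|_A^2-w^2\|\mathbf z\|_A^2$$

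on the right. This term is nonpositive because $w\le1$ and the eigenvalues of $A$ lie in $[0,1]$.

Next, convexity of $G$ and $\|a_i\|\le1$ imply

$$\|z_i^+-u\|^2\le\|x_i-u\|^2-2w\langle s_i,x_i-u\rangle-2\lambda_i\big(G(x_i)-G(u)\big)+(w\|s_i\|+\lambda_i)^2.$$

By (3b), $\lambda_iG(x_i)=\lambda_i(\lambda_i+w\|s_i\|)$. The last two terms therefore add up to $w^2\|s_i\|^2-\lambda_i^2+2\lambda_iG(u)$. Averaging over $i$, with $\|\mathbf s\|\le1$ and $\bar\lambda\le\|\boldsymbol\lambda\|$, proves (7b).

For a repair, we have $\langle\mathbf z-c,c-x^*\rangle=\langle\bar z-c,c-x^*\rangle\ge0$ and $\gamma\langle a,c-x^*\rangle\ge\gamma^2$. Hence

$$\|\mathbf z'-x^*\|^2\le\|c-x^*\|^2-\gamma^2\le\|\mathbf z-x^*\|^2-\|\mathbf z-c\|^2-\gamma^2.$$

If $\|\mathbf S\|_A\le\sqrt\chi$, then $\mathbf S'=\mathbf S$ and we are done. Otherwise $\mathbf S-\mathbf S'$ is a positive multiple of $\mathbf S'$, and

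$$\langle A\mathbf S',\mathbf S'-\mathbf y\rangle\ge\chi-\sqrt\chi\,\|\mathbf y\|_A\ge0.$$

Thus $\|\mathbf S-\mathbf y\|_A^2\ge\|\mathbf S'-\mathbf y\|_A^2+(\|\mathbf S\|_A-\sqrt\chi)^2$, which accounts for the rest of the gain. ∎

*Proof of Proposition 2.* If there is no basic step, apply Proposition 1 with $\mathbf y=\mathbf 0$. Otherwise $\tilde x\in\mathcal X$. Let $\tilde s_i$ be the oracle subgradient of $f_i$ at $\tilde x$, and let $\mathbf q$ be $\tilde{\mathbf s}$ minus its network average. Then $\bar q=0$ and $\|\mathbf q\|\le1$. So there is a $\mathbf y$ with $A\mathbf y=-\mathbf q$ and $\|\mathbf y\|_A^2\le\chi$.

By convexity,

$$f_i(\tilde x)-f_i(x^*)\le\langle s_i^t,x_i^t-x^*\rangle-\langle\tilde s_i,x_i^t-\tilde x\rangle.$$

Average over $i$, multiply by $w^t$, and sum over $t$. The network average of $\tilde{\mathbf s}$ contributes nothing, because $\sum_tw^t(\bar x^t-\tilde x)=0$. Also $\langle\mathbf q,\tilde x\rangle=0$. We obtain

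$$\Omega\big(f(\tilde x)-f(x^*)\big)\le\sum_tw^t\big(\langle\mathbf s^t,\mathbf x^t-x^*\rangle+\langle A\mathbf y,\mathbf x^t\rangle\big).$$

Proposition 1 holds for every $\mathbf y$ with $\|\mathbf y\|_A\le\sqrt\chi$. We may therefore sum it along the sequence with this $\mathbf y$ and $u=x^*$. The initial potential is at most $\rho^2+\chi$, the final potential is nonnegative, and $[G(x^*)]_+=0$. This proves (8).

Inequality (9) follows from Jensen's inequality and $G(x_i^t)\le w^t\|s_i^t\|+\lambda_i^t$. ∎

*Proof of Corollary 3.* Work in normalized units, where $\rho^2=T+\chi$. Put $\eta=1+\chi/T$ and $\ell=\big(\frac1T\sum_t\|\boldsymbol\lambda^t\|^2\big)^{1/2}$. Proposition 2 gives

$$2\big(f(\tilde x)-f(x^*)\big)+\ell^2\le2\eta,\qquad G(\tilde x)\le1+\ell.$$

In particular, the objective error is at most $\eta$. The multiplier inequality gives $f(\tilde x)-f(x^*)\ge-\Lambda(1+\ell)$, so

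$$(\ell-\Lambda)^2\le\Lambda^2+2\Lambda+2\eta\le(\Lambda+\sqrt{2\eta})^2.$$

Thus $G(\tilde x)\le(1+\sqrt2+2\Lambda)\sqrt\eta$. Multiply the two bounds by $\alpha L$ and $\alpha L_{g_k}$ respectively, where $\alpha=R/\sqrt{T\eta}$. ∎

*Proof of Proposition 4.* Write $\kappa=1/(2h)\le\frac12$ and $e_b=w_b+\ell_b-1$. If $w_b\in(0,1]$, then $\kappa e_b\le\frac12$, and so

$$0<w_{b+2}\le w_b+\kappa w_b(1-w_b)\le1.$$

Fix a parity, and let the following sums run over the indices $b\le B$ of that parity. Let $w'$ be the weight produced by the last such index, or $w'=\omega$ if there is none. Telescoping (6) gives

$$\sum w_be_b=\frac{\omega-w'}\kappa\le2h\omega.$$

Since $\ln(1-a)\ge-a-a^2$ for $a\le\frac12$, we also have

$$\sum(e_b+\kappa e_b^2)\ge-\frac1\kappa\ln\frac{w'}\omega.$$

Now

$$\ell_b^2-(1-w_b)^2=e_b^2+2e_b-2w_be_b\ge2(e_b+\kappa e_b^2)-2w_be_b.$$

Consequently,

$$\sum\big((1-w_b)^2-\ell_b^2\big)\le\frac2\kappa\Big(\ln\frac1\omega+\ln w'-w'+\omega\Big)\le4h\ln\frac1\omega,$$

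where we used $\ln w'-w'\le-1\le-\omega$. Adding the two parities gives (10). ∎

*Proof of Proposition 5.* Let $c$, $\gamma$, and $P$ be as in Definition 2 for the starting state. Number the steps of the block $0,\dots,M-1$, and let $E_t\ge0$ be the square root of $\Phi_{c,\mathbf 0}$ after $t$ steps.

By (7a), $\|\mathbf x^t-c\|\le E_t$. Then (7a), (7b), and $2\gamma\|\boldsymbol\lambda^t\|\le\frac12\|\boldsymbol\lambda^t\|^2+2\gamma^2$ give

$$E_{t+1}^2+\tfrac12\|\boldsymbol\lambda^t\|^2\le(E_t+1)^2+2\gamma^2.$$

Define $V_t\ge0$ by

$$V_t^2=E_t^2+\frac12\sum_{j<t}\|\boldsymbol\lambda^j\|^2+2\gamma^2(M-t).$$

Then $V_{t+1}^2\le V_t^2+2E_t+1\le(V_t+1)^2$, so $V_M\le V_0+M$. By the triangle inequality in $\mathbb R^3$,

$$V_0=\big(\|\mathbf z-c\|^2+\|\mathbf S\|_A^2+2M\gamma^2\big)^{1/2}\le\sqrt\chi+\sqrt{2MP}.$$

Suppose that $P\le4M\theta$. Since $\theta\ge1$ and $\sqrt8+1<4$, we get $V_M\le\sqrt\theta(\sqrt\chi+4M)$. By Jensen's inequality,

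$$M\theta\ell_b^2\le\sum_t\|\boldsymbol\lambda^t\|^2\le2V_M^2\le2\theta(\sqrt\chi+4M)^2=M\theta h^2.$$

Hence $\ell_b\le h$, which proves the contrapositive. ∎

*Proof of Theorem 6.* Let $B$ be the number of accepted blocks and $Q$ the number of completed repairs. Discarded blocks are undone. Hence the accepted blocks and completed repairs, taken in order, form a sequence to which Proposition 2 applies, with $\Omega=M\sum_{b\le B}w_b$. All weights lie in $(0,1]$ by Proposition 4.

*Counting rounds.* A completed repair and its two discarded blocks take $3M+2\le4M$ rounds. The work abandoned after round $T-M$ also takes at most $4M$ rounds. Therefore

$$MB+4MQ\ge T-5M.\tag{13}$$

*Objective error.* An accepted block contributes at least $M\theta\ell_b^2$ to $\sum_t\|\boldsymbol\lambda^t\|^2$. By Proposition 5, each repair has gain at least $4M\theta$. Moreover, $\rho^2+\chi=\theta(T-\tau)+1$ and $\theta\ge1$. Dividing (8) by $\theta$, we obtain

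$$\begin{aligned}
\frac{2\Omega}\theta\big(f(\tilde x)-f(x^*)\big)&\le T-\tau+1+M\sum_{b\le B}(w_b^2-\ell_b^2)-4MQ\\
&=2\Omega+T-\tau+1-(MB+4MQ)+M\sum_{b\le B}\big((1-w_b)^2-\ell_b^2\big)\\
&\le2\Omega+1+5M-\tau+32Mh\ln T.
\end{aligned}$$

The last line uses (13) and (10) with $\omega=T^{-4}$. Since $\tau=35Mh\ln T$, $h\ge8$, and $T\ge2$, the right side is at most $2\Omega+1-11M$. Hence

$$\frac{2\Omega}\theta\big(f(\tilde x)-f(x^*)\big)\le2\Omega-6.\tag{14}$$

This excludes $\Omega=0$, so the output is well defined. It also gives $f(\tilde x)-f(x^*)\le\theta$.

*Constraint violation.* The normalized function $f$ is 1-Lipschitz on the domain, so $f(\tilde x)-f(x^*)\ge-2\rho$. Then (14), $\theta\ge1$, and $\rho\ge1$ yield

$$\Omega\ge\frac3{1+2\rho}\ge\frac1\rho.$$

By (9) and (10),

$$\Omega\,G(\tilde x)\le\sqrt\theta\,M\sum_{b\le B}w_b(w_b+\ell_b)\le\sqrt\theta\,\big(\Omega+4MhT^{-4}\big).$$

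We have $8Mh\le\tau<T$. We also have $\rho\le T$: if $\theta=1$ then $\rho^2\le T$, and if $\theta>1$ then $\rho^2=\chi+1\le\tau^2$. Therefore

$$G(\tilde x)\le\sqrt\theta\Big(1+\frac\rho{2T^3}\Big)\le\sqrt\theta\Big(1+\frac1{2\rho^2}\Big)\le\frac{\sqrt\theta\,\rho}{\sqrt{\rho^2-1}}.$$

Finally, $\alpha=R/\rho$ and $\rho^2=N+1$. In the original units we have shown that

$$f(\tilde x)-f(x^*)\le\frac{\theta LR}{\sqrt N},\qquad g_k(\tilde x)\le\frac{\sqrt\theta\,L_{g_k}R}{\sqrt N}.$$

The two cases in (5) give (11) and (12). ∎

## IV. Lower Bounds

We now show that the leading constants in (11) are optimal and that a shift of order $\chi$ cannot be avoided. In this section, $\mathcal X$ is the ball of radius $R$ and all functions are $L$-Lipschitz. An algorithm may be randomized and may send arbitrary messages. Its queries return entire subdifferentials, and its output $\tilde x\in\mathcal X$ may depend on the answers received by all nodes.

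**Theorem 7.** *Fix a graph and a number of rounds $T$, and let $d$ be sufficiently large. For every algorithm and each statement below, there is a feasible instance on which that statement holds with probability at least $1/2$.*

*(i) With $f\equiv0$ and $m=1$: $\ g_1(\tilde x)>LR/\sqrt{T+2}$.*

*(ii) With $m=0$: $\ f(\tilde x)-f(x^*)>LR/\sqrt{T+2}$.*

*(iii) Suppose that two sets of at least $pn$ nodes each are at distance at least $\Delta\in\mathbb N$, where $p>0$, $p^2\Delta\ge96$, and $T\ge p^2\Delta^2/8$. Then, with $m=0$,*

$$f(\tilde x)-f(x^*)>\frac{LR}{\sqrt{T-p^2\Delta^2/32}}.\tag{15}$$

Parts (i) and (ii) are versions of the classical bound [21], [13], included for completeness. Part (iii) quantifies the shift.

*Proof.* Scale so that $L=R=1$. We begin with (iii).

*The instance.* Let $U_l$ denote the first set of nodes when $l$ is odd, and the second when $l$ is even. Put

$$K=\lfloor p^2\Delta/8\rfloor,\qquad J=T-1-(K-2)\Delta,\qquad \beta=\frac p{2\sqrt K},\qquad \varepsilon=\Big(J+\frac{4K^2}{p^2}\Big)^{-1/2}.$$

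The assumptions give $K\ge12$, $J\ge1$, and

$$\varepsilon^{-2}\le T-1+3\Delta-\frac{p^2\Delta^2}{16}\le T-1-\frac{p^2\Delta^2}{32}.\tag{16}$$

Let $u_1,\dots,u_{J+K}$ be a uniformly random orthonormal family in $\mathbb R^d$, and write $\xi_k=\langle u_k,x\rangle$. For a small $\delta>0$, define

$$\varphi(x)=\max_{1\le k\le J}\{-\xi_k+3(J+1-k)\delta\},$$

$$q_i(x)=\beta\Big(-\xi_{J+1}+\sum_{1\le l<K:\ i\in U_l}\frac n{|U_l|}\big[\xi_{J+l}-\xi_{J+l+1}-3\delta\big]_+\Big),$$

and let $f_i=\max\{\varphi,q_i\}$. A node has at most $K/2$ hinge terms, and they involve disjoint pairs of coordinates. So $q_i$ has Lipschitz constant at most $\beta(1+\sqrt K/p)\le1$. Thus each $f_i$ is convex and 1-Lipschitz.

The point $x^\circ=\varepsilon\sum_{k\le J}u_k+(\varepsilon/\beta)\sum_{k>J}u_k$ has norm one, and $f_i(x^\circ)\le-\varepsilon+3J\delta$ for every $i$. At any point with $|\xi_{J+K}|\le\delta$, on the other hand,

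$$f\ge\frac1n\sum_iq_i\ge\beta\big(-\xi_{J+K}-3(K-1)\delta\big)\ge-3K\delta.$$

Such a point has error at least $\varepsilon-3(J+K)\delta$. By (16), this exceeds the right side of (15) for small $\delta$. It remains to show that the output is likely to be such a point.

*Levels.* Let $(i,t)$ denote the query of node $i$ in round $t$. Say that $(j,t')$ *precedes* $(i,t)$ if $t'<t$ and $\operatorname{dist}(i,j)\le t-t'$. This relation is transitive. A query depends only on the random seed and the answers to the queries that precede it.

Define integers $\mu(i,t)$ and $\nu(i,t)$ recursively. Let $\mu(i,t)$ be the largest value of $\nu$ among the preceding queries, or $0$ if there are none. Set $\nu=\mu+1$ if $\mu\le J$, or if $\mu=J+l$ with $1\le l<K$ and $i\in U_l$. In these cases we say that the query *creates* level $\nu$. In all other cases set $\nu=\mu$.

Since $\nu(i,t)\le t$, level $J+2$ is not created before round $J+2$. For $l\ge2$, a query that creates level $J+l+1$ is made in $U_l$. It is preceded by a query that created level $J+l$, which was made in $U_{l-1}$ and hence at least $\Delta$ rounds earlier. So level $J+K$ is not created before round $J+2+(K-2)\Delta=T+1$.

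*Truncation.* For $\nu\le J$, let $f_i^\nu$ be the maximum of the first $\nu$ pieces of $\varphi$. For $\nu>J$, let $f_i^\nu$ be $f_i$ with all hinge terms involving an index above $\nu$ deleted. Then $f_i^\nu$ depends only on $u_1,\dots,u_\nu$.

Suppose that the query $(i,t)$ satisfies $|\xi_k|\le\delta$ for all $k>\mu(i,t)$. We claim that $f_i=f_i^{\nu(i,t)}$ in a neighborhood of the query point.

- If $\mu<J$, piece $\mu+1$ of $\varphi$ is at least $2\delta$ and strictly exceeds all later pieces, while $q_i\le\delta$.
- If $\mu\ge J$, every hinge whose two indices both exceed $\mu$ vanishes near the query point. If node $i$ has a hinge with indices $\mu$ and $\mu+1$, then $\nu=\mu+1$ and that hinge is retained.

This proves the claim.

*Probability.* Consider the ideal run in which each query $(i,t)$ is answered using $f_i^{\nu(i,t)}$. Given the seed, that query is a function of $u_1,\dots,u_{\mu(i,t)}$, and the output is a function of $u_1,\dots,u_{J+K-1}$. Conditionally on $u_1,\dots,u_\mu$, each later $u_k$ is uniform on the unit sphere of their orthogonal complement. Therefore $\mathbb E\,\xi_k^2\le1/(d-J-K)$ at each query for $k>\mu$, and at the output for $k=J+K$.

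By Markov's inequality and a union bound, all these coordinates are at most $\delta$ in absolute value, except with probability at most

$$\frac{(nT+1)(J+K)}{\delta^2(d-J-K)}.$$

This is at most $1/2$ for large $d$. Outside the exceptional event, the claim and induction on $t$ show that the real and ideal runs coincide. Averaging over the orthonormal family gives a fixed instance and proves (iii).

For (i) and (ii), take $J=T+1$ and use only $\varphi$, with $\mu(i,t)=t-1$ and $\nu(i,t)=t$. The same argument gives $|\xi_J|\le\delta$ at the output, and thus $\varphi(\tilde x)\ge0$, with probability at least $1/2$. At the unit vector $J^{-1/2}\sum_{k\le J}u_k$ we have $\varphi=-J^{-1/2}+3J\delta$. Take $g_1=\varphi+J^{-1/2}-3J\delta$ for (i) and $f_i=\varphi$ for (ii), with $\delta$ small. ∎

As an example, consider the path on $n\ge3072$ nodes, with $n$ divisible by 4. Let $A$ be one quarter of the graph Laplacian and $W=I-A$. Then

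$$\chi=\frac1{1-\sigma_2(W)}=\frac1{\sin^2(\pi/2n)}\in\Big[\frac{4n^2}{\pi^2},\,n^2\Big],\qquad \tau=\mathcal O(\chi^{3/4}\log T).$$

Apply (iii) to the two outer quarters of the path, with $p=1/4$ and $\Delta=n/2$. Let $\mathcal E_T$ be the smallest bound that a $T$-round algorithm can guarantee, in every dimension, for both the objective error and the largest violation. For $T\ge2\chi+\tau$, Theorems 6 and 7 give

$$\frac{LR}{\sqrt{T-\chi/2048}}\ \le\ \mathcal E_T\ \le\ \frac{LR}{\sqrt{T-\chi-\tau}}.$$

In particular, $\mathcal E_T=LR/\sqrt{T-\Theta(\chi)}$ whenever $C\chi\le T\le\exp(\chi^{1/4})$, where $C$ is an absolute constant.

## V. Conclusion

For distributed nonsmooth convex optimization with global inequality constraints, the objective error and the constraint violation can attain the sharp centralized rate together, without any constraint qualification. Our method maximizes a regularized Lagrangian in the dual variable and adjusts one common weight on the objective. The network then adds $\chi+\widetilde{\mathcal O}(\chi^{3/4})$ rounds, and an addition of order $\chi$ is necessary on paths. We have not determined the best constant in front of $\chi$, nor whether the factor $\log T$ in $\tau$ is needed.
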